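# Collapse of Gaussian Variational Smoothers for Euler-Discretized Diffusions with State-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variational smoothing of a diffusion as its time grid is refined. The model is the $T$-step Euler scheme on a fixed interval, with a smooth, bounded, uniformly elliptic noise covariance $a(x)$, a smooth Lipschitz drift, and a bounded amount of data. For Gauss–Markov approximations, and for every larger family with state-independent conditional covariances, the smallest Kullback–Leibler divergence to the posterior is $(\inf W+o(1))\sqrt T$. Here $W$ is an explicit function of $a$ and its first derivatives. In time average, the optimal approximation concentrates where $W$ is smallest, whatever the drift and the measurements. If the Gaussian is passed through time-varying changes of coordinates with uniformly bounded derivatives, an obstruction remains on the scale $T^{1/3}$, governed by the curvature of the metric $a^{-1}$. For analytic $a$ we obtain a dichotomy. The divergence stays bounded if $a$ is constant or, when changes of coordinates are allowed, if $a^{-1}$ is flat. Otherwise the optimal marginals become singular to the exact ones at all but a vanishing fraction of the times.

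## 1 Introduction

State-space models in robotics, finance and biology are often obtained by discretizing a stochastic differential equation. Their process noise often depends on the state. A wheeled robot, for example, slips by different amounts along and across its heading. The time step is chosen by the user, who expects the state estimate to settle down as the step is reduced.

Gaussian variational smoothers maximize the evidence lower bound (ELBO) over Gauss–Markov laws (Barfoot et al., 2020; Courts et al., 2021; Tronarp, 2025). Abdulsamad et al. (2025) derive entropic forward-backward recursions for this purpose. Their Fourier–Hermite variant applies to general transition densities, and multiplicative noise is one of their reasons for preferring it to posterior linearization.

In continuous time, diffusions with different noise coefficients are mutually singular, so the corresponding Gaussian methods assume additive noise (Archambeau et al., 2007). On a finite grid, however, the objective is finite and can be optimized. The singularity argument does not say what the optimum looks like, because the optimizer can change its marginals to reduce the mismatch.

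We describe this optimum as the number $T$ of Euler steps on a fixed interval grows. Throughout, the noise covariance is smooth, bounded and uniformly elliptic, and the amount of data is bounded. The contributions are as follows.

- *A sharp collapse law.* Staying near a state $x$ costs $W(x)\sqrt T$ to leading order, for an explicit potential $W$. This term dominates the drift and the data. The optimum therefore concentrates, in time average, where $W$ is smallest.
- *Its cause.* The same law, with the same constant, holds for nonlinear, non-Markov and non-Gaussian families, as long as their conditional covariances are deterministic. It also holds for mixtures of $e^{o(\sqrt T)}$ such laws.
- *A curvature obstruction.* Changes of coordinates with uniformly bounded derivatives can remove the $\sqrt T$ term. A term of order $T^{1/3}$ remains wherever the noise metric is curved.
- *A classification.* For analytic noise covariances, we determine exactly when these families keep a bounded divergence. In all other cases their optimal marginals become singular to the exact ones at most times.

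Section 2 defines the model and the variational families. Section 3 gives the inequality behind the lower bounds. Sections 4 and 5 treat fixed and variable coordinates. Section 6 discusses earlier work, and Section 7 works out three examples. The longer proofs are in the appendix.

## 2 Problem Statement

Let $\Delta=1/T$. The prior $p$ on $x_{0:T}\in(\mathbb R^d)^{T+1}$ is

$$
x_0\sim p_0,\qquad x_{k+1}\mid x_k\sim\mathcal N\big(x_k+\Delta\, b(x_k),\ \Delta\, a(x_k)\big), \tag{1}
$$

where $p_0$ is a nondegenerate Gaussian. Any other fixed time interval is covered by rescaling $a$ and $b$.

**Assumption 1 (Dynamics).** The symmetric matrix field $a$ is smooth, $a$ and each of its derivatives are bounded, and $a\succeq\lambda I$ for some $\lambda>0$. The drift $b$ is $C^2$ with bounded first and second derivatives.

**Assumption 2 (Data).** Up to an additive constant, the negative log-likelihood is $\ell=\sum_k\ell_k(x_k)$, where
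$$0\le\ell_k(x)\le w_k(1+|x|^r),\qquad \sum_k w_k\le w,$$
and $r,w$ do not depend on $T$.

Assumption 2 covers any fixed finite set of measurements from polynomially bounded sensors with Gaussian or Student-$t$ noise.

Both assumptions are in force throughout. Positive constants $c,C$ may change from line to line. They depend only on $d$, $p_0$, $b(0)$, the bounds above, and the parameter $L$ below where it occurs. A subscript indicates further dependence. All estimates are for sufficiently large $T$. We write $|\cdot|$ for the Euclidean or Frobenius norm.

The posterior is $\pi=e^{-\ell}p/Z$. The moments of $x_k$ under (1) are bounded uniformly in $k$ and $T$, so Jensen's inequality gives $e^{-C}\le Z\le1$. With $K(q)=\mathrm{KL}(q\|p)$, it follows that

$$
\pi\le Cp,\qquad K(q)-C\ \le\ \mathrm{KL}(q\|\pi)\ \le\ K(q)+\mathbb E_q\ell . \tag{2}
$$

The last expression is the negative ELBO, up to the constant omitted in Assumption 2.

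**Definition 1 (Variational families).**

- $\mathcal G$ is the family of nondegenerate Gauss–Markov laws.
- $\mathcal H$ is the family of laws with a density and finite second moments for which each $\operatorname{Cov}_q(x_{k+1}\mid x_{0:k})$ is deterministic.
- $\mathcal T_L$ is the family of laws of $(\Psi_k(z_k))_{k=0}^T$. Here $z_{0:T}$ is any nondegenerate Gaussian vector, and the $\Psi_k$ are $C^4$ diffeomorphisms of $\mathbb R^d$. The derivatives of $\Psi_k$ and $\Psi_k^{-1}$ of orders one to four are bounded by $L\geq 1$.

The family $\mathcal G$ is the one used by Abdulsamad et al. (2025). The family $\mathcal H$ contains all nondegenerate Gaussians. It also contains laws $x_{k+1}=\mu_k(x_{0:k})+\xi_k$ with nonlinear functions $\mu_k$ and independent, possibly non-Gaussian innovations. The family $\mathcal T_L$ describes Gaussians in moving coordinates, or normalizing flows applied at each time.

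We denote the marginals of $q$ by $q_k$ and their time average by $\bar q=T^{-1}\sum_{k<T}q_k$. We write $\bar q(F)=\int F\,d\bar q$.

## 3 An Entropic Lower Bound

Let $K(q)<\infty$. Define the history-dependent quantities $v_k$ and $S_k$ by

$$
\mathbb E_q[x_{k+1}\mid x_{0:k}]=x_k+\Delta\big(b(x_k)+v_k\big),\qquad \operatorname{Cov}_q(x_{k+1}\mid x_{0:k})=\Delta S_k .
$$

Let $J_k\ge0$ be the divergence from this conditional law to the Gaussian with the same two moments, and put

$$
D(S,A)=\tfrac12\big[\operatorname{tr}(A^{-1}S)-d-\log\det(A^{-1}S)\big].
$$

The chain rule for relative entropy gives

$$
K(q)=\mathrm{KL}(q_0\|p_0)+\sum_{k<T}\mathbb E_q\Big[J_k+D\big(S_k,a(x_k)\big)+\tfrac\Delta2\,v_k^\top a(x_k)^{-1}v_k\Big]. \tag{3}
$$

The term $D$ carries no factor $\Delta$. Its size is controlled by the Fisher information of the noise covariance,

$$
\mathcal I_{ij}(x)=\tfrac12\operatorname{tr}\big(a^{-1}\partial_i a\;a^{-1}\partial_j a\big)(x).
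$$

An informal scalar calculation shows the mechanism. Suppose that the marginals have a small variance $P$ and that $S_k$ is deterministic. The terms $D$ then add up to about $T\mathcal IP/2$. Holding the variance at $P$ against the noise costs about $a/(8P)$ in drift. The sum is smallest for $P$ of order $T^{-1/2}$, where it equals $\frac12\sqrt{a\mathcal IT}$.

The next result turns this trade-off into a bound for arbitrary laws.

**Proposition 1 (Confinement inequality).** Let $K(q)\le T$. For each $k<T$, choose a deterministic bounded $C^2$ vector field $g_k$ and a deterministic $C^2$ symmetric matrix field $G_k$. Suppose that, everywhere,

$$
\tfrac34a\preceq G_k\preceq\tfrac54a,\quad |\nabla G_k|+|\nabla^2G_k|\le C_0,\quad |\nabla g_k|\le C_0\sqrt T,\quad |\nabla^2g_k|\le C_0T .
$$

Then

$$
K(q)\ge\sum_{k<T}\mathbb E_q\Big[D(S_k,a)-\tfrac12D(S_k,G_k)+\tfrac\Delta2\operatorname{div}g_k-\tfrac\Delta2\,g_k^\top(2G_k-a)^{-1}g_k\Big]-C_{C_0}\log T, \tag{4}
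$$

where all fields are evaluated at $x_k$.

*Proof.* See Appendix A.

**Remark 1.** The fields may change arbitrarily from one step to the next. This is needed because the covariances and coordinates selected by the optimizer need not be regular in time.

## 4 Collapse in Fixed Coordinates

### 4.1 The Effective Potential

Define

$$
W(x)=\tfrac12\operatorname{tr}\Big[\big(a^{1/2}\,\mathcal I\,a^{1/2}\big)^{1/2}\Big](x),\qquad W_*=\inf_xW(x). \tag{5}
$$

The function $W$ is bounded and continuous. It vanishes exactly where $\nabla a=0$.

**Theorem 1 (Collapse law).** Under Assumptions 1 and 2, the following hold.

1. Every $q\in\mathcal H$ satisfies
$$\mathrm{KL}(q\|\pi)\ \ge\ \sqrt T\;\bar q(W)-CT^{3/8}.$$
2. For every $x\in\mathbb R^d$, there is $q\in\mathcal G$ whose marginals have mean $x$ and covariance $O(T^{-1/3})$, and
$$\mathrm{KL}(q\|\pi)\ \le\ \sqrt T\;W(x)+C_xT^{1/3}.$$

*Proof.* See Appendix B.

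**Corollary 1 (Limit of the optimal smoother).** Let $\mathcal G\subseteq\mathcal Q\subseteq\mathcal H$. Then

$$
\inf_{q\in\mathcal Q}\mathrm{KL}(q\|\pi)=(W_*+o(1))\sqrt T .
$$

If $q^{(T)}\in\mathcal Q$ maximizes the ELBO over $\mathcal Q$ up to $o(\sqrt T)$, then $\bar q^{(T)}(W-W_*)\to0$.

Suppose in addition that $W$ has a minimizer $x_*$ with $\inf_{|x-x_*|\ge\delta}W(x)>W_*$ for every $\delta>0$. Then $\bar q^{(T)}$ converges weakly to the point mass at $x_*$.

*Proof.* Compare part 1 of Theorem 1 with part 2 at points where $W$ approaches $W_*$. The last claim follows from Markov's inequality. ∎

**Remark 2.** The potential $W$ involves neither the drift, the initial law nor the measurements. The exact posterior does not concentrate in this way. Its marginals have uniformly bounded densities and second moments, as shown in Appendix A.

### 4.2 Mixtures and Learned Noise Models

**Corollary 2 (Mixtures).** Part 1 of Theorem 1 holds for any mixture of $M$ members of $\mathcal H$, with $\log M$ subtracted from the right-hand side. Hence Corollary 1 holds for mixtures of $M$ members of $\mathcal Q$ whenever $\log M=o(\sqrt T)$.

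*Proof.* Let $q=\sum_i\omega_iq^i$. The difference $\sum_i\omega_i\mathrm{KL}(q^i\|\pi)-\mathrm{KL}(q\|\pi)$ is the mutual information between the index and the path, which is at most $\log M$. The bound in Theorem 1 is affine in $q$. ∎

**Corollary 3 (Learning).** Let the fields $a^\theta$ satisfy Assumption 1 with common bounds, and suppose that one of them is constant. Let $\mathcal G\subseteq\mathcal Q\subseteq\mathcal H$. If $(\hat\theta,\hat q)$ maximizes the ELBO over $\theta$ and $q\in\mathcal Q$ up to $O(1)$, then $W_*(a^{\hat\theta})=O(T^{-1/8})$.

*Proof.* For the constant field, some $q\in\mathcal G$ has $K(q)+\mathbb E_q\ell\le C$, by (C.4) in Appendix C. For any $\theta$ and any $q\in\mathcal H$, this quantity is at least $\sqrt T\,W_*(a^\theta)-CT^{3/8}$, by (2) and Theorem 1. ∎

## 5 Changes of Coordinates

### 5.1 The Curvature Obstruction

The potential $W$ depends on the coordinates, and it can be made to vanish at any chosen point. One may therefore hope that optimizing the coordinates removes the collapse.

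Regard $a^{-1}$ as a Riemannian metric on $\mathbb R^d$. Let $\rho(x)$ be the norm of its curvature tensor, and put $\rho_*=\inf\rho$.

**Theorem 2 (Curvature obstruction).** Under Assumptions 1 and 2, there is $L_0$ such that the following hold for every fixed $L\ge L_0$.

1. For every fixed $A>0$, every $q\in\mathcal T_L$ satisfies
$$\mathrm{KL}(q\|\pi)\ \ge\ c\,T^{1/3}\,\bar q\big(\min\{A^{-2},A^4\rho^2\}\big)-C(A^6+\log T).$$
2. The optimal divergence $\mathcal K_T=\inf_{q\in\mathcal T_L}\mathrm{KL}(q\|\pi)$ satisfies
$$c\,\rho_*^{2/3}\le\liminf_{T\to\infty}T^{-1/3}\mathcal K_T\le\limsup_{T\to\infty}T^{-1/3}\mathcal K_T\le C\rho_*^{2/3}.$$
3. If $\rho\equiv0$, then $\mathcal K_T\le C$.

*Proof.* See Appendix C.

**Remark 3.** If $\rho_*>0$, the optimal divergence has exact order $T^{1/3}$. If $\rho_*=0$, take $A=1$ in part 1. Any sequence that is optimal up to $o(T^{1/3})$ then has $\bar q^{(T)}(\rho^2)\to0$. Such a sequence avoids the curved part of the state space, even if the data point there.

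### 5.2 A Dichotomy for the Marginals

A large divergence between path laws could still be compatible with accurate marginals. For the optimizers considered here, it is not.

**Theorem 3 (Dichotomy).** In addition to Assumptions 1 and 2, let $a$ be real-analytic. Let $q^{(T)}$ maximize the ELBO over a family $\mathcal Q$ up to $O(1)$. Call the model *compatible* with $\mathcal Q$

- if $a$ is constant, in the case $\mathcal G\subseteq\mathcal Q\subseteq\mathcal H$;
- if $\rho\equiv0$, in the case $\mathcal Q=\mathcal T_L$ with fixed $L\ge L_0$.

For a compatible model, $\mathrm{KL}(q^{(T)}\|\pi)$ is bounded, and $\max_k\mathrm{TV}(q^{(T)}_k,\pi_k)$ stays bounded away from one. For any other model,

$$
\frac1T\sum_{k<T}\mathrm{TV}\big(q^{(T)}_k,\pi_k\big)\longrightarrow1 .
$$

*Proof.* See Appendix D.

### 5.3 Scope and Limitations

The lower bounds apply to every member of the stated families, including every Gauss–Markov iterate of a recursive algorithm. The statements about limits concern near-global maximizers of the ELBO. We do not determine which stationary point a particular iteration reaches.

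Concentration is proved in time average, so exceptional times are not excluded. Assumption 2 does not cover a measurement of fixed precision at every grid point. The constants in Theorem 2 are not sharp, and $L$ is held fixed.

## 6 Connection to Existing Work

### 6.1 Variational Inference for Diffusions

The Gaussian methods of Archambeau et al. (2007), Verma et al. (2024) and Hu et al. (2025) are formulated for additive noise. For a fixed pair of diffusions with different noise coefficients, the order-$T$ growth of the divergence is known as the specific relative entropy (Gantert, 1991). It corresponds to the term $D$ in (3). We are not aware of an earlier description of the optimizer when that term cannot be cancelled.

Sutter et al. (2016) and Bartosh et al. (2025) retain the true noise coefficient in the approximating process and choose its drift to produce prescribed marginals. Smith et al. (2026) study the approximation gap of such simulation-free constructions. Those families have state-dependent conditional covariances, so Theorem 1 does not apply to them.

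### 6.2 Accuracy of Gaussian Approximations

Katsevich and Rigollet (2024) prove that Gaussian variational inference is highly accurate when the posterior is concentrated relative to its dimension. Here the dimension grows while the data remain fixed. Turner and Sahani (2011) show by examples that variational approximations of time series can be overconfident and can bias parameter estimates. Our results give asymptotic laws for both effects, in families that retain temporal correlations.

### 6.3 Origins of the Techniques

Proposition 1 adapts the time-reversal approach to relative entropy (Föllmer, 1985). The potential $W$ is the ground-state energy of a harmonic oscillator, as in semiclassical analysis (Simon, 1983). The local averaging in Appendix C follows the uncertainty-principle arguments of Fefferman (1983).

Reduction to additive noise by a change of variables is classical; see Aït-Sahalia (2008). Measuring the failure of such a reduction by curvature on small balls parallels non-Euclidean elasticity (Maor and Shachar, 2019).

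## 7 Examples

**Scalar diffusion.** For $a=\sigma^2$, formula (5) gives $W=|\sigma'|/\sqrt2$. Take $\sigma(x)=2+\sin x$. For any data satisfying Assumption 2, the optimal Gauss–Markov smoother has $\bar q(|\cos x|)\to0$. Its marginals thus concentrate on the lattice of critical points of $\sigma$. Every one-dimensional metric is flat, so a change of coordinates restores a bounded divergence.

**Wheeled robot.** Let the state consist of a planar position and a heading $\phi\in\mathbb R$. Take $b=(u\cos\phi,u\sin\phi,\omega)$ with constant inputs $u,\omega$. With $O(\phi)$ the planar rotation, put

$$
a_0=\operatorname{diag}\big(O(\phi)\operatorname{diag}(\alpha,\beta)\,O(\phi)^\top,\ \gamma\big),\qquad \alpha,\beta,\gamma>0,\quad\alpha\ne\beta .
$$

The only nonzero entry of $\mathcal I$ is $\mathcal I_{\phi\phi}=\iota=(\alpha-\beta)^2/(\alpha\beta)$. Hence $W\equiv\frac12\sqrt{\gamma\iota}$, and the best Gaussian has divergence $(\frac12+o(1))\sqrt{\gamma\iota T}$.

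If a Gaussian marginal has heading variance $P$, then

$$
\min_S\mathbb E\,D(S,a_0)=\tfrac12\big[\log\det\mathbb E\,a_0^{-1}+\log\det a_0\big]=\tfrac12\log\Big(1+\tfrac\iota4\big(1-e^{-4P}\big)\Big).
$$

By (3), the heading variances of the optimal Gaussian therefore satisfy $T^{-1}\sum_{k<T}\min(1,P_k)=O(T^{-1/2})$. The smoother reports an almost exact heading even when there are no measurements at all.

The metric $a_0^{-1}$ is left-invariant on the universal cover of the planar motion group. Its scalar curvature is $-\gamma\iota/2$ (Milnor, 1976). Thus $\rho_*>0$, and the best member of $\mathcal T_L$ has divergence of order $T^{1/3}$. If $(\alpha,\beta)$ is learned over a compact subset of $(0,\infty)^2$ that meets the diagonal, Corollary 3 gives $\hat\alpha-\hat\beta\to0$.

**A limit independent of the data.** Let $a=\nu(x)a_0$. Here $\nu$ is smooth, bounded together with its derivatives, and has a positive, well-separated minimum at $x_*$. Since $\det a_0$ is constant,

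$$
\mathcal I=\mathcal I_0+\tfrac32\nabla\log\nu\,(\nabla\log\nu)^\top ,
$$

where $\mathcal I_0$ is the Fisher information of $a_0$. Hence $W\ge\frac12\sqrt{\nu\gamma\iota}$, with equality at $x_*$. By Corollary 1, the optimal smoother converges in time average to the constant path at $x_*$, wherever the robot was observed.

## 8 Discussion

With state-dependent process noise, refining the grid changes what a Gaussian variational smoother estimates. Under our assumptions, the objective is dominated by the cost of keeping the state in a region where one covariance matrix fits the noise. This is a property of the objective, so a better optimizer cannot remove it. It does not affect models with additive process noise, such as the benchmarks of Abdulsamad et al. (2025), even when their measurement noise depends on the state.

The results also indicate how the variational family should be enlarged. Nonlinear means and mixtures of moderate size leave the leading term unchanged. Regular changes of coordinates succeed when the noise metric is flat. For curved metrics, the natural remedy is to let the conditional covariance follow $a(x_k)$ itself. The sharp constant in Theorem 2 and the regime of dense, precise measurements remain open.

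## References

- H. Abdulsamad, Á. F. García-Fernández and S. Särkkä. Recursive entropic variational inference for nonlinear state-space models. arXiv preprint, 2025; *TMLR*, 2026.
- Y. Aït-Sahalia. Closed-form likelihood expansions for multivariate diffusions. *Annals of Statistics*, 2008.
- C. Archambeau, M. Opper, Y. Shen, D. Cornford and J. Shawe-Taylor. Variational inference for diffusion processes. *NeurIPS*, 2007.
- T. Barfoot, J. Forbes and D. Yoon. Exactly sparse Gaussian variational inference with application to derivative-free batch nonlinear state estimation. *International Journal of Robotics Research*, 2020.
- G. Bartosh, D. Vetrov and C. Naesseth. SDE Matching: scalable and simulation-free training of latent stochastic differential equations. *ICML*, 2025.
- J. Courts, A. Wills and T. Schön. Gaussian variational state estimation for nonlinear state-space models. *IEEE Transactions on Signal Processing*, 2021.
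- C. Fefferman. The uncertainty principle. *Bulletin of the AMS*, 1983.
- H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 1985.
- N. Gantert. *Einige grosse Abweichungen der Brownschen Bewegung*. Dissertation, Bonn, 1991.
- A. Hu, H. Smith and S. Linderman. SING: SDE inference via natural gradients. *NeurIPS*, 2025.
- A. Katsevich and P. Rigollet. On the approximation accuracy of Gaussian variational inference. *Annals of Statistics*, 2024.
- J. M. Lee. *Introduction to Riemannian Manifolds*, second edition. Springer, 2018.
- C. Maor and A. Shachar. On the role of curvature in the elastic energy of non-Euclidean thin bodies. *Journal of Elasticity*, 2019.
- J. Milnor. Curvatures of left invariant metrics on Lie groups. *Advances in Mathematics*, 1976.
- B. Simon. Semiclassical analysis of low lying eigenvalues I. *Annales de l'IHP, Physique théorique*, 1983.
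- H. Smith, B. Trippe and S. Linderman. Closing the approximation gap in simulation-free latent SDEs. arXiv:2606.16138, 2026.
- T. Sutter, A. Ganguly and H. Koeppl. A variational approach to path estimation and parameter inference of hidden diffusion processes. *JMLR*, 2016.
- F. Tronarp. A recursive theory of variational state estimation: the dynamic programming approach. arXiv:2511.11497, 2025.
- R. Turner and M. Sahani. Two problems with variational expectation maximisation for time-series models. In *Bayesian Time Series Models*, Cambridge University Press, 2011.
- P. Verma, V. Adam and A. Solin. Variational Gaussian process diffusion processes. *AISTATS*, 2024.

## A Proof of Proposition 1

Write $K=K(q)$, and let $K_k$ be the $k$th expectation in (3). Let $H$ denote differential entropy. Constants may depend on $C_0$.

**Moments.** Since $\operatorname{tr}S\le C(1+D(S,a))$, we have

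$$
\mathbb E|x_{k+1}|^2\le(1+C\Delta)\,\mathbb E|x_k|^2+C\Delta+CK_k .
$$

The entropy inequality $\mathbb E_{q_0}F\le\mathrm{KL}(q_0\|p_0)+\log\mathbb E_{p_0}e^F$ with $F=c|x|^2$ gives $\mathbb E|x_0|^2\le C(1+K)$. Iterating and using (3), we get

$$
\max_k\mathbb E|x_k|^2+\Delta\sum_k\mathbb E|v_k|^2\le C(1+K). \tag{A.1}
$$

In particular, $H(q_T)\le C\log T$. Both $H(q_0)$ and $H(q_T)$ are finite, since these laws have finite second moments and finite divergence from bounded densities.

**A comparison kernel.** Put $\Phi_k=\mathrm{id}+\Delta(b+g_k)$. For large $T$, this is a diffeomorphism with $|\nabla\Phi_k-I|\le C\sqrt\Delta$ and $|\nabla^2\Phi_k|\le C$. Consequently,

$$
\log\det\nabla\Phi_k\ge\Delta\operatorname{div}g_k-C\Delta . \tag{A.2}
$$

Let $f_k(x'\mid x)=\mathcal N(x';\Phi_k(x),\Delta G_k(x))$. We claim that, for every $x'$,

$$
\int f_k(x'\mid x)\det\nabla\Phi_k(x)\,dx\le1+C\Delta . \tag{A.3}
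$$

The field $\tilde G=G_k\circ\Phi_k^{-1}$ is uniformly elliptic and bounded in $C^2$. After the substitution $\Phi_k(x)=x'+\sqrt\Delta\,\zeta$, the integral equals $F(\sqrt\Delta)$, where

$$
F(t)=\int\mathcal N\big(\zeta;0,\tilde G(x'+t\zeta)\big)\,d\zeta .
$$

The function $F$ is even and $F(0)=1$. The second $t$-derivative of the integrand is bounded by $C(1+|\zeta|^6)e^{-c|\zeta|^2}$, so $|F''|\le C$. This proves (A.3).

For later use, take $g_k=0$ and $G_k=a$. Then (A.2) and (A.3) give $\sup p_{k+1}\le(1+C\Delta)\sup p_k$. Together with (2), this shows that

$$
\sup_x\pi_k(x)\le C,\qquad \mathbb E_\pi|x_k|^2\le C. \tag{A.4}
$$

**Time reversal.** By (A.3), the function

$$
m(x_{0:T})=q_T(x_T)\prod_{k<T}\frac{f_k(x_{k+1}\mid x_k)\det\nabla\Phi_k(x_k)}{1+C\Delta}
$$

has integral at most one. Hence $\mathbb E_q\log(q/m)\ge0$.

Let $\tilde K_k$ be the expected divergence from $q(\cdot\mid x_{0:k})$ to $f_k(\cdot\mid x_k)$. Expanding the last inequality and using (A.2) yields

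$$
\sum_k\tilde K_k\ \ge\ H(q_0)-H(q_T)+\Delta\sum_k\mathbb E\operatorname{div}g_k(x_k)-C. \tag{A.5}
$$

**Combining the two directions.** As in (3),

$$
\tilde K_k=\mathbb E\Big[J_k+D(S_k,G_k)+\tfrac\Delta2(v_k-g_k)^\top G_k^{-1}(v_k-g_k)\Big]<\infty .
$$

The Cauchy–Schwarz inequality, with $2G=a+(2G-a)$, gives

$$
(v-g)^\top(2G)^{-1}(v-g)\le v^\top a^{-1}v+g^\top(2G-a)^{-1}g .
$$

Since $J_k\ge0$, it follows that

$$
K_k-\tfrac12\tilde K_k\ge\mathbb E\Big[D(S_k,a)-\tfrac12D(S_k,G_k)-\tfrac\Delta2\,g_k^\top(2G_k-a)^{-1}g_k\Big]. \tag{A.6}
$$

Now write

$$
K=\mathrm{KL}(q_0\|p_0)+\sum_k\big(K_k-\tfrac12\tilde K_k\big)+\tfrac12\sum_k\tilde K_k
$$

and insert (A.5) and (A.6). The initial terms satisfy
$$\mathrm{KL}(q_0\|p_0)+\tfrac12H(q_0)\ge-\tfrac12\mathbb E\log p_0(x_0)\ge-C.$$
The bound $H(q_T)\le C\log T$ completes the proof. ∎

## B Proof of Theorem 1

Let $B(x)$ be the linear map from $\mathbb R^d$ to symmetric matrices given by

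$$
B\zeta=2^{-1/2}a^{-1/2}\,\nabla a[a^{1/2}\zeta]\,a^{-1/2}.
$$

Then $B^\top B=a^{1/2}\mathcal Ia^{1/2}$, so the singular values of $B$ sum to $2W$.

For a constant matrix $S\succ0$, put $R(x)=2^{-1/2}a^{-1/2}(a-S)a^{-1/2}$. Diagonalizing $a^{-1/2}Sa^{-1/2}$ gives

$$
D(S,a)\ge c\min(1,|R|^2). \tag{B.1}
$$

On the set $|R|\le1/6$, the matrix $S$ lies between $\frac34a$ and $\frac54a$. There the derivatives of $R$ are bounded uniformly in $S$, and

$$
D(S,a)=\tfrac12|R|^2+O(|R|^3),\qquad(\nabla R)\,a^{1/2}=B+O(|R|). \tag{B.2}
$$

### B.1 Lower Bound

By (2), it suffices to bound $K(q)$. Since $W$ is bounded, we may assume $K(q)\le T$. Fix a step $k$ and drop its index. The matrix $S=S_k$ is deterministic, so the fields in Proposition 1 may depend on it.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1]$ and to zero on $[4,\infty)$. Put $\varepsilon=T^{-1/8}$.

**The matrix field.** Set

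$$
G=a+\chi(144|R|^2)\,(S-a).
$$

This field meets the hypotheses of Proposition 1 uniformly in $S$. It equals $S$ where $|R|\le1/12$.

If $m$ is an eigenvalue of $a^{-1}S$, the corresponding eigenvalue of $G^{-1}S$ is $m/(1-\chi+\chi m)$, which lies between $1$ and $m$. Therefore

$$
D(S,G)\le D(S,a). \tag{B.3}
$$

**The vector field.** Let $M=(B^\top B+\varepsilon^2I)^{-1/2}B^\top$. Its operator norm is at most one. Since $s^2/\sqrt{s^2+\varepsilon^2}\ge s-\varepsilon$ for $s\ge0$,

$$
\operatorname{tr}(MB)\ge2W-d\varepsilon .
$$

We also have $|\nabla^jM|\le C\varepsilon^{-j}$ for $j=1,2$. To see this, let $Y=\begin{pmatrix}0&B^\top\\B&0\end{pmatrix}$. Then $M$ is a block of

$$
Y(Y^2+\varepsilon^2I)^{-1/2}=\frac2\pi\int_0^\infty\operatorname{Re}\big(Y-i\sqrt{\varepsilon^2+t^2}\,I\big)^{-1}dt .
$$

The $j$th derivative of the integrand with respect to $Y$ is $O((\varepsilon^2+t^2)^{-(j+1)/2})$, which integrates to $O(\varepsilon^{-j})$.

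For a constant $C_1$ chosen below, define

$$
g=(1-C_1\varepsilon)\sqrt T\;\chi(|R|^2/\varepsilon^2)\;a^{1/2}MR .
$$

This field vanishes where $|R|\ge2\varepsilon$. It satisfies $|\nabla g|\le C\sqrt T$ and $|\nabla^2g|\le C\sqrt T/\varepsilon$, as Proposition 1 requires.

**The quadratic terms.** Write $\varrho=\min(1,|R|)$. Where $|R|\le2\varepsilon$, we have $G=S$ and $a^{1/2}(2S-a)^{-1}a^{1/2}\preceq(1+C\varepsilon)I$. Hence

$$
\tfrac\Delta2\,g^\top(2G-a)^{-1}g\le\tfrac12(1-C_1\varepsilon)^2(1+C\varepsilon)|R|^2 .
$$

By (B.2), a sufficiently large $C_1$ gives

$$
D(S,a)-\tfrac12D(S,G)-\tfrac\Delta2\,g^\top(2G-a)^{-1}g\ \ge\ \varepsilon\varrho^2 . \tag{B.4}
$$

Where $|R|>2\varepsilon$, the same inequality follows from $g=0$, (B.1) and (B.3), for large $T$.

**The divergence term.** Where $|R|\le\varepsilon$, the cutoff equals one. The product rule and (B.2) give

$$
\operatorname{div}(a^{1/2}MR)=\operatorname{tr}(MB)+O(|R|/\varepsilon).
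$$

Elsewhere, $\varrho/\varepsilon\ge1$ and $|\operatorname{div}g|\le C\sqrt T$. Since $W$ is bounded, in both cases

$$
\tfrac\Delta2\operatorname{div}g\ \ge\ \sqrt\Delta\,\big(W-C\varepsilon-C\varrho/\varepsilon\big). \tag{B.5}
$$

Add (B.4) and (B.5), and minimize over $\varrho$. Each summand in (4) is at least

$$
\sqrt\Delta\,W-C\big(\sqrt\Delta\,\varepsilon+\Delta\varepsilon^{-3}\big)=\sqrt\Delta\,W-2C\Delta^{5/8}.
$$

Summing over the $T$ steps proves part 1.

### B.2 Upper Bound

Fix $x$. Write $B=B(x)$ and $\Theta=\sqrt T\,(B^\top B+T^{-1/3}I)^{1/2}$. Let $z_k$ be the stationary chain

$$
z_{k+1}=(I-\Delta\Theta)z_k+\sqrt\Delta\,\xi_k
$$

with standard Gaussian innovations. Its covariance $P=(2\Theta-\Delta\Theta^2)^{-1}$ satisfies

$$
(2\Theta)^{-1}\preceq P\preceq(1+C\sqrt\Delta)(2\Theta)^{-1},\qquad|P|\le CT^{-1/3}.
$$

Let $q\in\mathcal G$ be the law of $x_k=x+a(x)^{1/2}z_k$. Then $J_k=0$, $S_k=a(x)$ and $v_k=-a(x)^{1/2}\Theta z_k-b(x_k)$.

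The function $z\mapsto D(a(x),a(x+a(x)^{1/2}z))$ has bounded fourth derivatives. By (B.2), its Taylor expansion starts with $\frac12|Bz|^2$. Its cubic term has zero Gaussian expectation. Thus

$$
\mathbb E\,D(S_k,a(x_k))\le\tfrac12\operatorname{tr}(B^\top BP)+C|P|^2\le\tfrac12\sqrt\Delta\,W(x)+C\Delta^{2/3}.
$$

Next, $a(x_k)^{-1}\preceq(1+C|z_k|)\,a(x)^{-1}$, and

$$
\mathbb E|\Theta z_k|^2\le\sqrt T\,W(x)+CT^{1/3},\qquad \mathbb E\,|z_k||\Theta z_k|^2\le CT^{1/3}.
$$

The terms involving $b$ contribute at most $C_xT^{1/4}$ to $\mathbb E\,v_k^\top a(x_k)^{-1}v_k$. Therefore

$$
\tfrac\Delta2\,\mathbb E\,v_k^\top a(x_k)^{-1}v_k\le\tfrac12\sqrt\Delta\,W(x)+C_x\Delta^{2/3}.
$$

Finally, $\mathrm{KL}(q_0\|p_0)\le C_x\log T$ and $\mathbb E_q\ell\le C_x$. Equations (2) and (3) now give part 2. ∎

## C Proof of Theorem 2

Let $\Psi$ satisfy the bounds in the definition of $\mathcal T_L$, and let $y\sim\mathcal N(\mu,\Delta\Lambda)$ with $\Lambda$ bounded. Taylor expansion and the vanishing of odd Gaussian moments give

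$$
\begin{aligned}
\mathbb E\,\Psi(y)&=\Psi(\mu)+O(\Delta),\\
\operatorname{Cov}\Psi(y)&=\Delta\,\nabla\Psi(\mu)\Lambda\nabla\Psi(\mu)^\top+O(\Delta^2),\\
\mathbb E\log|\det\nabla\Psi(y)|&=\log|\det\nabla\Psi(\mu)|+O(\Delta).
\end{aligned} \tag{C.1}
$$

### C.1 Lower Bound

Since $\min\{A^{-2},A^4\rho^2\}\le\rho^{2/3}\le C$, we may again assume $K(q)\le T$. We apply Proposition 1 with $G_k=a$.

Given the past, $z_{k+1}$ has law $\mathcal N(\mu_k,\Delta\Lambda_k)$ with deterministic $\Lambda_k$. Since $\Psi_{k+1}^{-1}$ is $L$-Lipschitz, $\operatorname{tr}S_k\ge L^{-2}\operatorname{tr}\Lambda_k$. Hence there is $C_2$ such that $|\Lambda_k|>C_2$ implies $D(S_k,a)\ge1$.

Call such steps *irregular*, and take $g_k=0$ for them. Their summands in (4) are at least $1/2$, which is more than is needed.

**The mismatch field.** For a regular step, define

$$
s_k=\big(\nabla\Psi_{k+1}\,\Lambda_k\,\nabla\Psi_{k+1}^\top\big)\circ\Psi_{k+1}^{-1},\qquad e_k=a-s_k .
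$$

These fields are uniformly bounded in $C^3$. By (C.1),

$$
S_k=s_k(\Psi_{k+1}(\mu_k))+O(\Delta),\qquad \Psi_{k+1}(\mu_k)=x_k+\Delta(b(x_k)+v_k)+O(\Delta).
$$

Thus $|S_k-s_k(x_k)|\le C\Delta(1+|x_k|+|v_k|)$. Using (B.1), the boundedness of $e_k$, and (A.1), we obtain

$$
D(S_k,a(x_k))\ge c|e_k(x_k)|^2-E_k,\qquad E_k\geq0,\qquad\sum_{k\text{ regular}}\mathbb E\,E_k\le C. \tag{C.2}
$$

The metric $s_k^{-1}$ is flat, being the pullback of the constant metric $\Lambda_k^{-1}$ under $\Psi_{k+1}^{-1}$. The curvature tensor is a smooth function of a positive definite metric and its first two derivatives. Therefore

$$
\rho\le C\big(|e_k|+|\nabla e_k|+|\nabla^2e_k|\big). \tag{C.3}
$$

Where $|e_k|\le\lambda/2$, this follows by comparing the two curvature tensors. Elsewhere it holds because $\rho$ is bounded.

**Local averaging.** Drop the index $k$. Put

$$
h=AT^{-1/6}\le1,\qquad\delta=\sqrt\Delta/h,\qquad U=\frac{|e|^2}{\delta^2+|e|^2}.
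$$

Let $\zeta$ be uniform on the unit ball, and let $\bar U(x)=\mathbb E_\zeta U(x+h\zeta)$. Define

$$
n(x)=\min\Big\{1,\ \frac{|e|^2+h^2|\nabla e|^2+h^4|\nabla^2e|^2}{\delta^2}\Big\},\qquad\omega=\frac{h^6}{\delta^2}.
$$

We claim that

$$
\bar U(x)\ge c\,n(x)-C\omega,\qquad\sup_{|\zeta|\le1}U(x+h\zeta)\le C\big(n(x)+\omega\big).
$$

Let $\psi(t)=t^2/(1+t^2)$, and let $Q$ be a matrix-valued polynomial of degree at most two with coefficient norm $\|Q\|$. The average and the supremum of $\psi(|Q|)$ over the unit ball are both comparable to $\min(1,\|Q\|^2)$. For $\|Q\|\le1$, this is equivalence of norms in finite dimension. For $\|Q\|>1$, it follows from monotonicity of $\psi$, on comparing $Q$ with $Q/\|Q\|$.

Apply this to the quadratic Taylor polynomial of $\zeta\mapsto e(x+h\zeta)/\delta$. The remainder is $O(\sqrt\omega)$ and $\sqrt\psi$ is 1-Lipschitz, which proves the claim.

For a small constant $\eta>0$, set

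$$
g(x)=\frac\eta h\,\mathbb E_\zeta\int_0^1\zeta\,U(x+th\zeta)\,dt .
$$

Since $|\nabla U|\le C/\delta$ and $|\nabla^2U|\le C(\delta^{-2}+\delta^{-1})$, this field meets the hypotheses of Proposition 1. The fundamental theorem of calculus and the bound $U\le1$ give

$$
\Delta\operatorname{div}g=\eta\delta^2(\bar U-U),\qquad\Delta|g|^2\le C\eta^2\delta^2(n+\omega).
$$

Also, $|e|^2\ge\delta^2U$. By (C.2), the summand in (4) is therefore at least

$$
\delta^2\Big[cU+\tfrac\eta2(\bar U-U)-C\eta^2(n+\omega)\Big]-E_k\ \ge\ c\,\delta^2n-Ch^6-E_k,
$$

once $\eta$ is fixed small enough.

By (C.3) and $h\le1$, we have $n\ge c\min(1,A^6\rho^2)$. Since $T\delta^2=A^{-2}T^{1/3}$ and $Th^6=A^6$, summation proves part 1. If $\rho_*>0$, the choice $A=\rho_*^{-1/3}$ gives the lower bound in part 2. If $\rho_*=0$, that bound is trivial.

### C.2 Upper Bounds

Let $\Psi$ satisfy the bounds in the definition of $\mathcal T_L$, with $\Psi(0)=x$, and let $\sqrt\Delta\le h\le1$. Consider the stationary chain

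$$
z_{k+1}=(1-\Delta h^{-2})z_k+\sqrt\Delta\,\xi_k .
$$

Its covariance lies between $h^2I/2$ and $h^2I$. Let $q$ be the law of $x_k=\Psi(z_k)$, and put $\mathcal E=\nabla\Psi\nabla\Psi^\top-a\circ\Psi$. By (C.1),

$$
\begin{aligned}
J_k&\le C\Delta,\\
|S_k-a(x_k)|&\le|\mathcal E(z_k)|+C\Delta(1+h^{-2}|z_k|),\\
|v_k|&\le C(1+|x_k|+h^{-2}|z_k|).
\end{aligned}
$$

The matrices $S_k$ are uniformly elliptic and bounded, so $D(S_k,a)\le C|S_k-a|^2$. The initial divergence is at most $C_x+d\log(1/h)$. Equation (3) gives

$$
K(q)+\mathbb E_q\ell\ \le\ Ch^{-2}+CT\,\mathbb E|\mathcal E(z_0)|^2+C_x. \tag{C.4}
$$

If $a$ is constant, take $\Psi(z)=a^{1/2}z$ and $h=1$. Then $q\in\mathcal G$ and (C.4) is bounded.

**Flat metrics.** The metric $a^{-1}$ is complete, and $\mathbb R^d$ is simply connected. If $\rho\equiv0$, the Killing–Hopf theorem provides a global isometry $\Psi$ from Euclidean space with $\Psi(0)=0$ (Lee, 2018). Thus $\mathcal E=0$.

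Ellipticity and boundedness of $a$ bound $\nabla\Psi$ and its inverse. Higher derivatives are bounded by differentiating
$$\partial_i\partial_j\Psi=-\Gamma(\Psi)[\partial_i\Psi,\partial_j\Psi],$$
where $\Gamma$ denotes the Christoffel symbols. Taking $h=1$ in (C.4) proves part 3.

**General metrics.** Fix $x$. Take the cubic Taylor polynomial at zero of the normal-coordinate map $z\mapsto\exp_x(a(x)^{1/2}z)$. Multiply its quadratic and cubic terms by a smooth cutoff that equals one near zero and is supported in a small ball of fixed radius.

The resulting map $\Psi$ has derivative uniformly close to $a(x)^{1/2}$. It is therefore a global diffeomorphism, and its bounds $L_0$ do not depend on $x$.

In normal coordinates the metric is $I+O(\rho(x)|z|^2)$ up to terms of third order (Lee, 2018). This expansion depends only on the cubic Taylor polynomial of the coordinate map. Since $\mathcal E$ is bounded, it follows that for all $z$,

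$$
|\mathcal E(z)|\le C\big(\rho(x)|z|^2+|z|^3\big).
$$

With $h=AT^{-1/6}$, equations (2) and (C.4) give

$$
\mathrm{KL}(q\|\pi)\le CT^{1/3}\big(A^{-2}+A^4\rho(x)^2\big)+CA^6+C_x .
$$

Divide by $T^{1/3}$, let $T\to\infty$, and take the infimum over $A$ and $x$. This completes part 2. ∎

## D Proof of Theorem 3

Write $q=q^{(T)}$. For compatible models, Appendix C.2 gives $\mathrm{KL}(q\|\pi)\le C$. The same bound holds for each marginal. The Bretagnolle–Huber inequality $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$ proves the first claim.

Now suppose that the model is not compatible. In both cases $\mathcal Q\supseteq\mathcal G$, so Theorem 1 and (2) give $K(q)\le C\sqrt T$.

For $\mathcal Q=\mathcal T_L$, use the regular steps and the fields $e_k$ of Appendix C.1, and put $F=\rho$. For $\mathcal Q\subseteq\mathcal H$, put $e_k=a-S_k$ and $F=|\nabla a|$. In this case, call a step regular if $|S_k|$ is below a constant large enough that the other steps have $D(S_k,a)\ge1$.

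In either case, (3) shows that there are $O(\sqrt T)$ irregular steps. By (B.1) or (C.2),

$$
\sum_{k\text{ regular}}\mathbb E_q|e_k(x_k)|^2\le C\sqrt T. \tag{D.1}
$$

The regular fields belong to a class $\mathcal F$, independent of $T$, that is bounded in $C^3$ and satisfies

$$
|e|+|\nabla e|+|\nabla^2e|\ge cF. \tag{D.2}
$$

The function $F^2$ is analytic and not identically zero, so its zero set has Lebesgue measure zero.

For fixed $R$, we claim that

$$
m_R(\eta):=\sup_{e\in\mathcal F}\operatorname{Leb}\{x:|x|\le R,\ |e(x)|\le\eta\}\longrightarrow0\qquad(\eta\to0).
$$

Otherwise, the Arzelà–Ascoli theorem gives a $C^2$ limit $e$ that satisfies (D.2) and vanishes on a set of positive measure. The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Applying this twice gives $e=\nabla e=\nabla^2e=0$ on a set of positive measure, which contradicts (D.2).

For a regular step, let $\Omega_k=\{|e_k|\le\eta\}$. Markov's inequality and (A.4) give

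$$
q_k(\Omega_k)\ge1-\eta^{-2}\,\mathbb E_q|e_k(x_k)|^2,\qquad\pi_k(\Omega_k)\le C\big(m_R(\eta)+R^{-2}\big).
$$

Averaging over $k$ and using (D.1), we obtain

$$
\frac1T\sum_{k<T}\mathrm{TV}(q_k,\pi_k)\ \ge\ 1-C(1+\eta^{-2})T^{-1/2}-C\big(m_R(\eta)+R^{-2}\big).
$$

Let $T\to\infty$, then $\eta\to0$, and finally $R\to\infty$. ∎
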